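# TRUNCATED BROYDEN AND BFGS METHODS FOR NEARLY LINEAR LIPSCHITZ EQUATIONS: SUPERLINEAR CONVERGENCE ALMOST EVERYWHERE AND OPTIMALITY ON AVERAGE

Claude

*Autonomous unpublished manuscript*

We consider the equation $f(x)=y$ in $\mathbb R^m$, assuming only that $f$ differs from the identity by a map with Lipschitz constant $\theta\le 1/25$. We show that the Broyden method, with its matrices projected onto a fixed neighborhood of the identity, converges Q-superlinearly from any given starting point for almost every $y$. For fixed $m$ and $\theta>0$, on average over $y$ in the unit cube and in the worst case over $f$ with $f(0)=0$, it reaches accuracy $\varepsilon$ in $(2+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ evaluations. No method that uses values and derivatives of $f$ has a smaller leading constant. The same holds for the BFGS method when $f$ is a gradient and $\theta\le10^{-3}$. The convergence proof rests on the Lipschitz dependence of the whole sequence of iterates on $y$.

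**Keywords:** Graves theorem, Broyden method, BFGS method, superlinear convergence, complexity.

**AMS subject classification:** 65H10, 90C53, 49J53, 65Y20.

## 1 The Graves theorem

Let $A$ be a continuous linear operator from a Banach space $X$ onto a Banach space $Y$. Let $M$ be such that every $y\in Y$ has a preimage of norm at most $M\|y\|$. We write $B_a(x)$ for a closed ball.

**Theorem 1.1** *(Graves [7]). Let $f:B_a(0)\to Y$ satisfy $f(0)=0$ and*

$$\|f(x)-f(x')-A(x-x')\|\le\delta\|x-x'\|\quad\text{for all }x,x'\in B_a(0),\tag{1}$$

*where $M\delta<1$. Then $f(x)=y$ is solvable in $B_a(0)$ for $\|y\|\le(M^{-1}-\delta)a$.*

Graves obtains the solution from the iteration $A(x_{k+1}-x_k)=y-f(x_k)$. It needs no derivative, costs one evaluation of $f$ per step, and converges linearly. Dontchev [5] replaced $A$ by $\nabla f(x_k)$ and obtained superlinearly convergent sequences for $f\in C^1$. When $\nabla f$ is Lipschitz continuous, he also proved that the set of Newton sequences, with the supremum norm, is Aubin continuous in the starting point and in $y$.

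We ask how fast the equation can be solved when (1) is all that is known. We answer this for $Y=\mathbb R^m$, $X$ a Hilbert space and $M\delta\le1/25$, on average with respect to $y$. It is enough to correct $A$ after each step by the rank-one formula of Broyden [2], and to keep the result near $A$. The convergence becomes Q-superlinear for almost every $y$ (Theorem 2.1). The number of evaluations is asymptotically the least possible, including the constant (Theorem 5.1). The key is an analogue of Dontchev's stability theorem (Theorem 3.1), which takes over the role of smoothness.

The classical theorem of Broyden, Dennis and Moré [3] gives superlinear convergence when the Jacobian is Hölder continuous at the solution. It was extended to surjective Jacobians in [16] and to generalized equations in [1]. Bounds of the form $(C/k)^{k/2}$ were proved for the BFGS method in [11, 15] and for the Broyden method in [12], under Lipschitz-type conditions on the Jacobian. We obtain a bound of this form with no condition on the continuity of the Jacobian.

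Nonsmooth equations are treated in [8, 9] for quasi-Newton methods and in [14] for the Newton method. The superlinear results there rely on strict differentiability or semismoothness at the solution. Under (1) both properties may fail at every point. An example is $f(x)=x+\delta\int_0^x\mathbf 1_E$, where $E$ and its complement meet every interval in a set of positive measure. An average-case optimality theorem for a secant-type method is proved in [13]. It concerns random smooth functions of one variable, whereas here $f$ is the worst map in its class and only $y$ is random.

## 2 The Broyden and BFGS methods

We first take $X=Y=\mathbb R^m$ and $A=I$. The general case is reduced to this one in Corollary 2.1. Thus

$$f(x)=x+g(x),\qquad\|g(x)-g(x')\|\le\theta\|x-x'\|\quad\text{for all }x,x'\in\mathbb R^m.\tag{2}$$

For $\theta<1$ the equation $f(x)=y$ has a unique solution $x(y)$. Vectors carry the Euclidean norm. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

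We treat two methods together.

* **Broyden:** $\Phi(u,e)=ue^T$ and $\tau=1/25$.
* **BFGS:** $\Phi(u,e)=uu^T/(u^Te)$ and $\tau=10^{-3}$. Here $f$ is assumed to be a gradient, and all matrices are symmetric.

Assume that $\theta\le\tau$. Let $\Pi$ be the projection in the Frobenius norm onto the convex set $\mathcal K=\{H:\|H-I\|\le\tau\}$. It cuts off the singular values of $H-I$ at $\tau$. For symmetric $H$, it projects each eigenvalue onto $[1-\tau,1+\tau]$.

Given $x_0$ and $y$, set $A_0=I$ and

$$r_k=f(x_k)-y,\qquad s_k=-A_k^{-1}r_k,\qquad x_{k+1}=x_k+s_k.$$

If $s_k\ne0$, put $e_k=s_k/\|s_k\|$, $v_k=(f(x_{k+1})-f(x_k))/\|s_k\|$ and

$$\tilde A_{k+1}=A_k+\Phi(v_k,e_k)-\Phi(A_ke_k,e_k),\qquad A_{k+1}=\Pi(\tilde A_{k+1}).\tag{3}$$

If $s_k=0$, put $A_{k+1}=\tilde A_{k+1}=A_k$. The first formula in (3) is the usual update, and we call the second one the *truncation*. Quotients $0/0$ are read as $0$.

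We record some elementary estimates. Since $r_k=-A_ks_k$,

$$r_{k+1}=g(x_{k+1})-g(x_k)-(A_k-I)s_k.\tag{4}$$

Hence $p_k:=\|r_{k+1}\|/\|s_k\|\le2\tau$, and $p_k=\|v_k-A_ke_k\|$ when $s_k\neq 0$. With $\lambda=2\tau/(1-\tau)\le1/12$ we get

$$\|r_{k+1}\|\le\lambda\|r_k\|,\qquad\|s_{k+1}\|\le\lambda\|s_k\|.\tag{5}$$

So $x_k\to x(y)$ at least linearly, for every $y$.

The vectors $v_k$ and $A_ke_k$ lie within $\tau$ of $e_k$. For unit vectors $e,e'$ and for $u\in B_\tau(e)$, $u'\in B_\tau(e')$,

$$\|\Phi(u,e)-\Phi(u',e')\|_F\le3.1\|u-u'\|+1.1\|e-e'\|.\tag{6}$$

This is clear for the Broyden method. For BFGS the left side is at most

$$2\,\frac{1+\tau}{1-\tau}\,\|u-u'\|+\frac{(1+\tau)^2}{(1-\tau)^2}\big(\|u-u'\|+(1+\tau)\|e-e'\|\big).$$

Since $\Pi$ is nonexpansive, (6) gives

$$\|A_{k+1}-A_k\|_F\le\|\tilde A_{k+1}-A_k\|_F\le4p_k\le 8\tau.\tag{7}$$

The main result concerns the sum

$$S(y)=\sum_{k=0}^\infty\left(\frac{\|x_{k+1}-x(y)\|}{\|x_k-x(y)\|}\right)^2.$$

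**Theorem 2.1** *Consider either method, and let (2) hold with $\theta\le\tau$. Let $x_0,\bar y\in\mathbb R^m$ and $\sigma>0$, and put $\omega=1+\log^+(\|f(x_0)-\bar y\|/\sigma)$. There is a constant $C$, depending only on $m$, such that:*

*(i) the mean value of $S$ over $B_\sigma(\bar y)$ is at most $C\theta^2\omega$;*

*(ii) the set of $y\in B_\sigma(\bar y)$ for which $A_k\ne\tilde A_k$ for some $k\ge1$ has relative measure at most $C\theta^2\omega$.*

*In particular, for every $x_0$ and almost every $y$ the sum $S(y)$ is finite, the convergence is Q-superlinear, and*

$$\|x_k-x(y)\|\le\big(S(y)/k\big)^{k/2}\|x_0-x(y)\|,\qquad k\ge1.\tag{8}$$

The proof is given in Section 4. Outside the set in (ii), the sequence is that of the classical method without truncation.

Now let $X$ be a Hilbert space and let $A:X\to\mathbb R^m$ be onto. Put $V=(\ker A)^\perp$ and $A^+=(A|_V)^{-1}$, so that $\|A^+\|\le M$. By the truncated Broyden method for $f(x)=y$ we mean the method above, applied from $u=0$ to

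$$A^+f(x_0+u)=A^+y,\qquad u\in V.\tag{9}$$

As long as no truncation occurs, this is the Broyden method that starts from the operator $A$ and takes the step of least norm.

**Corollary 2.1** *Let $X$ be a Hilbert space, let $Y=\mathbb R^m$, and let the assumptions of Theorem 1.1 hold with $M\delta\le1/25$. Let $x_0\in B_{a/4}(0)$ and $U=A(B_{a/4}(0))$. For every $y\in U$ the truncated Broyden sequence stays in $B_a(0)$ and converges to a solution $x(y)$. For almost every $y\in U$ we have $S(y)<\infty$, so the convergence is Q-superlinear and (8) holds. Truncation occurs only on a subset of $U$ of relative measure at most $C(M\delta)^2$, where $C$ depends only on $m$.*

**Proof.** Extend $f-A$ to $X$ by composing it with the projection onto $B_a(0)$. This preserves (1), and the map in (9) satisfies (2) on $V\cong\mathbb R^m$ with $\theta=M\delta$. Its initial residual has norm at most $(2+\theta)a/4\le0.51a$. By (5),

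$$\|x_k\|\le\frac a4+\frac{25}{24}\cdot\frac{12}{11}\cdot0.51a<a,$$

so the extension is never used. Finally, $A^+$ maps $U$ linearly onto the ball of radius $a/4$ in $V$. Apply Theorem 2.1 to this ball, for which $\omega\le2$. □

If $f\in C^1$ and $\nabla f(0)$ is onto, as in [5, Theorem 2.1], then $M\delta$ can be made arbitrarily small by decreasing $a$. Thus the corollary covers $C^1$ maps into $\mathbb R^m$, whatever the modulus of continuity of the Jacobian.

**Remark 2.1** The exceptional null set may be nonempty. Let $m=1$, $y=0$, $t=\theta/2>0$ and $t_k=(-1)^kt$. Put $x_0=1$ and $x_{k+1}=\kappa_kx_k$, where

$$\kappa_0=-t,\qquad\kappa_k=\frac{t_{k-1}-t_k}{1+t_{k-1}-(1+t_k)\kappa_{k-1}}.$$

By induction, $t\le|\kappa_k|\le3t$. Hence the values $g(0)=0$ and $g(x_k)=t_kx_k$ extend to a function with Lipschitz constant $\theta$. Both methods reduce to the secant method and generate this sequence, which converges only linearly.

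## 3 Well-posedness of quasi-Newton sequences

We now fix $x_0$ and vary $y$. Primes denote the quantities associated with a second right-hand side $y'$.

**Theorem 3.1** *Consider either method, let (2) hold with $\theta\le\tau$, and let $d=\|y-y'\|$. Then for every $k\ge1$,*

$$\|r_k-r_k'\|\le0.3\,d,\qquad\tfrac23d\le\|x_k-x_k'\|\le\tfrac32d,\tag{10}$$

$$\|s_{k-1}\|\,\|A_k-A_k'\|_F\le19\,d.\tag{11}$$

The upper bound on $\|x_k-x_k'\|$ is Lipschitz continuity in the supremum norm, as in [5, Theorem 3.1]. The lower bound prevents the iterates from concentrating on a small set where $f$ is irregular. Estimate (11) says that $A_k$ hardly depends on changes of $y$ much smaller than the last step.

**Proof.** Put $\beta_k=\|A_k-A_k'\|_F$ and $\sigma_k=\max\{\|s_k\|,\|s_k'\|\}$. We show by induction that

$$\|r_k-r_k'\|\le d,\qquad\beta_k\sigma_k\le d/25.\tag{12}$$

This holds for $k=0$. Suppose that it holds for $k$. We have

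$$f(x_k)-f(x_k')=y-y'+r_k-r_k',\qquad A_k(s_k-s_k')=r_k'-r_k-(A_k-A_k')s_k'.$$

Therefore

$$\|x_k-x_k'\|\le\tfrac{25}{12}d,\qquad\|s_k-s_k'\|\le\tfrac{13}{12}d.$$

For $w=g(x_{k+1})-g(x_k)$ it follows that $\|w-w'\|\le\frac{63}{12}\tau d$. Then (4) gives

$$\|r_{k+1}-r_{k+1}'\|\le\tfrac{63}{12}\tau d+\tfrac{13}{12}\tau d+\tfrac1{25}d\le0.3\,d.\tag{13}$$

Next we claim that

$$\beta_{k+1}\sigma_k\le Kd,\tag{14}$$

with $K=0.48$ for the Broyden method and $K=19$ for BFGS. We may assume that $\sigma_k=\|s_k\|>0$. Since $\Pi$ is nonexpansive, it suffices to estimate $\tilde A_{k+1}-\tilde A'_{k+1}$.

If $s_k'=0$, then $\sigma_k\le\frac{13}{12}d$, and (7) yields $\beta_{k+1}\sigma_k\le d/25+8\tau\sigma_k\le0.48d$. So let $s_k'\ne0$.

For the Broyden method, $\tilde A_{k+1}=A_k+r_{k+1}s_k^T/\|s_k\|^2$. We use (13), the bound $\|r_{k+1}'\|\le2\tau\|s_k'\|$ and the identity

$$\left\|\frac{s}{\|s\|^2}-\frac{s'}{\|s'\|^2}\right\|=\frac{\|s-s'\|}{\|s\|\,\|s'\|}.$$

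They give $\beta_{k+1}\sigma_k\le d/25+0.3d+2\tau\cdot\frac{13}{12}d\le0.48d$.

For BFGS, note that $v_k=e_k+w/\|s_k\|$. Hence

$$\begin{aligned}
\sigma_k\|e_k-e_k'\|&\le2\|s_k-s_k'\|\le\tfrac{13}6d,\\
\sigma_k\|v_k-v_k'\|&\le\tfrac{13}6d+\|w-w'\|+\tau\|s_k-s_k'\|,\\
\sigma_k\|A_ke_k-A_k'e_k'\|&\le(1+\tau)\tfrac{13}6d+\tfrac1{25}d.
\end{aligned}$$

Each right side is at most $\frac94d$. By (3) and (6), $\beta_{k+1}\sigma_k\le d/25+2\cdot4.2\cdot\frac94d\le19d$. This proves (14).

For both methods $\lambda K\le1/25$. So (5), (13) and (14) give (12) for $k+1$. Now (14) implies (11), and (13) is the first inequality in (10). It shows that $0.7d\le\|f(x_k)-f(x_k')\|\le1.3d$ for $k\ge1$, and the rest of (10) follows from (2). □

## 4 Superlinear convergence

The classical proof compares $A_k$ with the Jacobian at the solution and sums the errors of the linear approximation. The Rademacher theorem shows that these errors tend to zero for almost every $y$, but it gives no summability. We compare $A_k$ instead with the average of $\nabla f$ over a cube of the size of the current residual. By Theorem 3.1, the cubes can be chosen so that the averages form a martingale and $A_k$ is nearly constant on each cube.

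In this section $c$ and $C$ denote positive constants that depend only on $m$ and may change from line to line. Let $\mathcal K'=\{H:\|H-I\|\le1/2\}$. By (7), this set contains all $\tilde A_k$.

We need two lemmas. The first uses the Frobenius norm as in [3] and the function of Byrd and Nocedal [4]. It is essential that the error enters squared.

**Lemma 4.1** *There are a $C^2$ function $\Psi$ on $\mathcal K'\times\mathcal K'$ and a constant $c_0>0$, depending only on $m$ and the method, such that*

$$c\|H-G\|_F^2\le\Psi(H,G)\le C\|H-G\|_F^2\tag{15}$$

*and, whenever $G\in\mathcal K$ and $s_k\neq0$,*

$$\Psi(A_{k+1},G)\le\Psi(\tilde A_{k+1},G)\le\Psi(A_k,G)-c_0p_k^2+C\|v_k-Ge_k\|^2.\tag{16}$$

**Proof.** Write $e=e_k$, $v=v_k$ and $b=A_ke$. For each method we show that

$$\Psi(\tilde A_{k+1},G)-\Psi(A_k,G)=\varphi(v)-\varphi(b),\tag{17}$$

where $c\|u-Ge\|^2\le\varphi(u)\le C\|u-Ge\|^2$ on $B_\tau(e)$. The second inequality in (16) then follows from $\|b-Ge\|^2\ge\frac12p_k^2-\|v-Ge\|^2$.

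For the Broyden method take $\Psi(H,G)=\|H-G\|_F^2$. The matrices $\tilde A_{k+1}$ and $A_k$ agree on $e^\perp$ and map $e$ to $v$ and $b$, respectively. So (17) holds with $\varphi(u)=\|u-Ge\|^2$. The first inequality in (16) holds because $\Pi$ is nonexpansive and fixes $G$.

For BFGS take

$$\Psi(H,G)=\operatorname{tr}(G^{-1}H)-\log\det(G^{-1}H)-m.$$

This is the sum of $\mu-1-\log\mu$ over the eigenvalues $\mu\in[1/3,3]$ of $G^{-1/2}HG^{-1/2}$, which gives (15). The standard formula $\det\tilde A_{k+1}=(v^Te/b^Te)\det A_k$ shows that (17) holds with

$$\varphi(u)=\frac{u^TG^{-1}u}{u^Te}-1-\log t,\qquad t=\frac{u^Te}{e^TGe}.$$

Write $u=tGe+w$, so that $w\perp e$. Then

$$\varphi(u)=t-1-\log t+\frac{w^TG^{-1}w}{u^Te}.$$

This is comparable to $(t-1)^2+\|w\|^2$, and hence to $\|u-Ge\|^2$.

Finally, let $\tilde A_{k+1}$ have eigenvalues $\mu_i$ and orthonormal eigenvectors $u_i$, and put $\gamma_i=u_i^TG^{-1}u_i$. Then

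$$\Psi(\tilde A_{k+1},G)=\sum_i(\gamma_i\mu_i-\log\mu_i)+\log\det G-m.$$

The $i$th term is convex in $\mu_i$, with its minimum at $1/\gamma_i\in[1-\tau,1+\tau]$. So the truncation does not increase it. □

The second lemma is a form of a theorem of Dorronsoro [6]. We include a proof because we need a particular choice of the slopes. For a cube $Q$, let $|Q|$ be its measure, $d_Q$ its diameter, and $Q^*$ the concentric ball of radius $4d_Q$. Let $(\nabla h)_Q$ be the mean of $\nabla h$ over $Q$, and put

$$\alpha(h,Q)^2=d_Q^{-2}\min_{b\in\mathbb R^m}\int_{Q^*}\|h(x)-(\nabla h)_Q\,x-b\|^2\,dx.$$

**Lemma 4.2** *If $g$ has Lipschitz constant $\theta$, then for every cube $Q_0$,*

$$\sum_Q\alpha(g,Q)^2\le C\theta^2|Q_0|,$$

*where the sum is over the dyadic subcubes of $Q_0$.*

**Proof.** By scaling, let $Q_0$ have side $1$. Subtract a constant from $g$ so that it vanishes at the center of $Q_0$, and multiply it by a fixed cutoff function equal to $1$ on all the balls $Q^*$. We obtain $h\in W^{1,2}(\mathbb R^m;\mathbb R^m)$ with $\|\nabla h\|_2\le C\theta$ and $\alpha(h,Q)=\alpha(g,Q)$.

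Let $N_j(u)^2$ be the sum of $\alpha(u,Q)^2$ over the dyadic subcubes of side $\ell=2^{-j}$. Then $N_j$ is a seminorm. The corresponding balls $Q^*$ have bounded overlap, so two applications of the Poincaré inequality give

$$N_j(u)\le C\ell\|\nabla^2u\|_2.\tag{18}$$

On the other hand, by the divergence theorem and the trace inequality,

$$|Q|\,\|(\nabla u)_Q\|^2\le\frac C\ell\int_{\partial Q}\|u\|^2\le C\int_Q\big(\ell^{-2}\|u\|^2+\ell^{-1}\|u\|\,\|\nabla u\|\big).$$

Choosing $b$ so that the affine function vanishes at the center of $Q$, we obtain

$$N_j(u)^2\le C\big(\ell^{-2}\|u\|_2^2+\ell^{-1}\|u\|_2\|\nabla u\|_2\big).\tag{19}$$

Write $h=\sum_{i\in\mathbb Z}h_i$ in $W^{1,2}$, where the Fourier transform of $h_i$ is that of $h$ restricted to $2^i\le\|\xi\|<2^{i+1}$. Using (18) for $i\le j$ and (19) for $i>j$, we get

$$N_j(h)\le C\sum_i2^{-|i-j|/2}\|\nabla h_i\|_2.$$

The Young inequality for sequences and the Plancherel theorem give $\sum_jN_j(h)^2\le C\|\nabla h\|_2^2$. □

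**Proof of Theorem 2.1.** We use the solution $z=x(y)$ as the parameter, so that $y=f(z)$. Let $Q_0$ be the cube of side $4\sigma$ centered at $x(\bar y)$; all cubes are half-open. Let $\mathbb E$ be the mean with respect to $z\in Q_0$. The cube contains $f^{-1}(B_\sigma(\bar y))$, and $f$ has Lipschitz constant at most $2$. It therefore suffices to prove (i) and (ii) for $z\in Q_0$.

Put $\rho_k(z)=\|r_k\|$. By (2) and (10), for $k\ge1$,

$$|\rho_k(z)-\rho_k(z')|\le\tfrac13\|z-z'\|,\qquad\|x_k(z)-x_k(z')\|\ge\tfrac12\|z-z'\|.\tag{20}$$

*Step 1: the first iterations.* On $Q_0$ we have $\rho_0\le\|f(x_0)-\bar y\|+d_{Q_0}$. By (5), there is an integer $k_0$ with $1\le k_0\le C\omega$ such that $\rho_{k_0}<d_{Q_0}$ on $Q_0$. Since $\|v_k-e_k\|\le\theta$, summing (16) with $G=I$ gives

$$\Psi(A_n,I)\le\Psi(\tilde A_n,I)\le Ck_0\theta^2\quad(1\le n\le k_0),\qquad\sum_{k<k_0}p_k^2\le Ck_0\theta^2.\tag{21}$$

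*Step 2: the martingale.* For $k\ge k_0$, let $\mathcal W_k$ be the family of maximal dyadic subcubes $Q$ of $Q_0$ with $d_Q\le\inf_Q\rho_k$. These cubes partition $\{\rho_k>0\}$. Each of them has a parent that violates the defining inequality. So, by (20),

$$d_Q\le\rho_k\le3d_Q\quad\text{on }Q\in\mathcal W_k.\tag{22}$$

Since $\rho_{k+1}\le\rho_k/12$, every cube of $\mathcal W_{k+1}$ lies in a cube of $\mathcal W_k$. By (22), no cube belongs to two different families.

Let $\mathcal F_k$ be the $\sigma$-algebra generated by $\mathcal W_k$ and the Borel subsets of $\{\rho_k=0\}$. Then $\mathcal F_k\subset\mathcal F_{k+1}$. Put

$$G_k=\mathbb E[\nabla f\mid\mathcal F_k],\qquad D_k=G_{k+1}-G_k,\qquad\bar A_k=\mathbb E[A_k\mid\mathcal F_k].$$

We have $\|G_k-I\|\le\theta$, and $G_k$ is symmetric when $f$ is a gradient. Thus $G_k\in\mathcal K$. Martingale differences are orthogonal, so

$$\mathbb E\sum_{k\ge k_0}\|D_k\|_F^2\le m\theta^2.\tag{23}$$

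If $z,z'\in Q\in\mathcal W_k$, then (11) and (22) give

$$\|A_k(z)-A_k(z')\|_F\le\frac{20\,d_Q}{\|s_{k-1}(z)\|}\le20\,p_{k-1}(z).$$

On $\{\rho_k=0\}$ we have $\bar A_k=A_k$ almost everywhere. Together with (7), this yields

$$\|A_{k+1}-\bar A_k\|_F\le4p_k+20p_{k-1}.\tag{24}$$

*Step 3: the secant errors.* For $k\ge k_0$ put $\eta_k=\|v_k-G_ke_k\|$ where $\rho_k>0$, and $\eta_k=0$ elsewhere. Let $Q\in\mathcal W_k$, and let $u(x)=g(x)-(\nabla g)_Qx-b$, with $b$ attaining the minimum in $\alpha(g,Q)$.

For $z\in Q$, (22) shows that $\|s_k\|\ge d_Q/2$. It also shows that $x_k$ and $x_{k+1}$ lie within $3d_Q/(1-\theta)$ of $z$, hence in $Q^*$. Since $G_k=I+(\nabla g)_Q$ on $Q$,

$$\eta_k=\frac{\|u(x_{k+1})-u(x_k)\|}{\|s_k\|}\le\frac2{d_Q}\big(\|u(x_k)\|+\|u(x_{k+1})\|\big).$$

By (20), the maps $z\mapsto x_k(z)$ and $z\mapsto x_{k+1}(z)$ are injective and their inverses have Lipschitz constant $2$. A change of variables gives $\int_Q\eta_k^2\le C\alpha(g,Q)^2$. Each dyadic cube occurs for at most one $k$, so Lemma 4.2 implies

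$$\mathbb E\sum_{k\ge k_0}\eta_k^2\le C\theta^2.\tag{25}$$

*Step 4: summation.* For $k,n\ge k_0$ put

$$V_k=\Psi(A_k,G_k),\qquad\zeta_k=\langle\nabla_G\Psi(\bar A_k,G_k),D_k\rangle,\qquad Z_n=\sum_{k=k_0}^{n-1}\zeta_k.$$

The first factor in $\zeta_k$ is bounded and $\mathcal F_k$-measurable. Hence $Z_n$ is a martingale with mean zero, and $\mathbb EZ_n^2\le C\theta^2$ by (23).

The Taylor formula in the second argument of $\Psi$, together with (24), gives

$$V_{k+1}\le\Psi(A_{k+1},G_k)+\zeta_k+C(p_k+p_{k-1})\|D_k\|_F+C\|D_k\|_F^2.$$

We apply (16) to the first term and the Young inequality to the mixed term:

$$V_{k+1}\le V_k-\tfrac34c_0p_k^2+\tfrac14c_0p_{k-1}^2+C\big(\eta_k^2+\|D_k\|_F^2\big)+\zeta_k.$$

This also holds where $s_k=0$. By (15) and (21), $V_{k_0}\le Ck_0\theta^2$. Summing and using (21) again, we obtain for $n\ge k_0$

$$V_n+\frac{c_0}2\sum_{k<n}p_k^2\le CW+Z_n,\qquad W:=k_0\theta^2+\sum_{k\ge k_0}\big(\eta_k^2+\|D_k\|_F^2\big).\tag{26}$$

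By (23) and (25), $\mathbb EW\le C\theta^2\omega$. Take the mean in (26) and let $n\to\infty$. This gives $\mathbb E\sum_kp_k^2\le C\theta^2\omega$. By (2), $\|x_{k+1}-z\|\le2p_k\|x_k-z\|$, and (i) follows.

For (ii) we may assume that $\theta\le\tau/2$, since otherwise the assertion holds with $C=4/\tau^2$. Suppose that $\tilde A_{k+1}\notin\mathcal K$. Then $\tilde A_{k+1}$ is at distance at least $\tau/2$ from every $G$ with $\|G-I\|\le\theta$, so $\Psi(\tilde A_{k+1},G)\ge c$ by (15).

If $k<k_0$, take $G=I$ and use (21). If $k\ge k_0$, take $G=G_k$ and use (16) and (26). In both cases

$$c\le CW+\sup_n|Z_n|.$$

By the Markov inequality for $W$ and the Doob $L^2$ inequality for $Z_n$, this happens on a set of relative measure at most $C\theta^2\omega$. This proves (ii).

By (i), $S$ is finite almost everywhere. Estimate (8) is the inequality between the geometric and arithmetic means of its first $k$ terms. □

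## 5 Optimality

Let $\mathcal G_\theta$ be the class of maps that satisfy (2) and $f(0)=0$. A *method* is given $y$, $\theta$ and $\varepsilon$, and chooses query points one after another by measurable, possibly randomized, rules. At each point it is told the value of $f$ and all one-sided directional derivatives that exist there. No restriction is placed on computation or memory.

The *cost* $N_\varepsilon(f,y)$ is the number of queries up to the first one within $\varepsilon$ of $x(y)$. Let $\bar N_\varepsilon(f)$ be its mean over $y\in[0,1]^m$ and over the random choices of the method. Put

$$T(\varepsilon)=\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

**Theorem 5.1** *Fix $m\ge1$ and $0<\theta<1$, and let $\varepsilon\to0$.*

*(i) Every method satisfies $\sup_{f\in\mathcal G_\theta}\bar N_\varepsilon(f)\ge(2-o(1))T(\varepsilon)$, with $o(1)$ independent of the method. The supremum may be restricted to piecewise linear gradient maps.*

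*(ii) If $\theta\le1/25$, the truncated Broyden method with $x_0=0$ satisfies $\sup_{f\in\mathcal G_\theta}\bar N_\varepsilon(f)\le(2+o(1))T(\varepsilon)$. If $\theta\le10^{-3}$, the truncated BFGS method satisfies the same bound on the gradient maps in $\mathcal G_\theta$.*

**Proof.** Fix $\gamma\in(0,1)$. We begin with (ii), and put $\ell=\log(1/\varepsilon)$. The initial error is at most $2\sqrt m$. If $S(y)\le\log^2\ell$ and $\varepsilon$ is small, then $(2+\gamma)\ell/\log\ell$ steps suffice by (8). By Theorem 2.1, applied to $B_{\sqrt m}(0)$, the remaining $y$ have measure at most $C/\log^2\ell$. By (5) they need $O(\ell)$ steps, so they contribute $o(T(\varepsilon))$ to the mean. This proves (ii).

For (i) we use the standard device of averaging over a random $f$. It then suffices to consider deterministic methods.

*Step 1: the random map.* Let $L$ be the largest integer with $2^{-L}L^{-2}\ge\varepsilon$, so that $L\sim\log_2(1/\varepsilon)$. Put $a=\theta/(4\sqrt L\log L)$.

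To each closed dyadic interval $J\subset[0,1]$ of length $2^{-j}$, $0\le j<L$, attach the function $\Lambda_J(t)=\operatorname{dist}(t,\mathbb R\setminus J)$ and a random variable $\xi_J$. The $\xi_J$ are independent and uniform on $[-1,1]$. Define $h_0(t)=t$ and

$$h_{j+1}=h_j+a\sum_{|J|=2^{-j}}\chi_J\xi_J\Lambda_J.$$

Here $\chi_J=1$ if the constant slope of $h_j$ on $J$ differs from $1$ by at most $\theta/4$, and $\chi_J=0$ otherwise.

Since $a\le\theta/4$, all slopes of $h=h_L$ lie within $\theta/2$ of $1$. Therefore

$$f(x)=\big(h^{-1}(x^1),x^2,\dots,x^m\big)$$

is a piecewise linear gradient map in $\mathcal G_\theta$. For $|J|=2^{-j}$ we have $h(J)=h_j(J)=h_{j+1}(J)$. This interval is determined by the variables attached to the strict ancestors of $J$.

*Step 2: the information.* At a query $x$ we reveal every $\xi_J$ with $x^1\in h(J)$. These variables determine $f$ in a neighborhood of $x$, so the method only gains information. They can be revealed one at a time, from longer intervals to shorter ones, each choice depending only on values already revealed. Consequently, conditionally on the history, the unrevealed variables remain independent and uniform.

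Fix $y$ such that $t=y^1$ is not a dyadic rational. Let $J_j$ be the interval of length $2^{-j}$ containing $t$, and put $\nu_j=2^j\Lambda_{J_j}(t)$. After $n$ queries the revealed intervals in this chain are $J_0,\dots,J_{d_n-1}$ for some $d_n$, with $d_0=0$.

Let $\Gamma_j$ be the event that $\chi_{J_i}=1$ for all $i<j$. As long as these factors equal $1$, the slopes along the chain change by independent increments $\pm a\xi_{J_i}$. The Kolmogorov inequality gives

$$\mathbb P(\Gamma_L^c)\le16La^2/\theta^2=1/\log^2L.\tag{27}$$

Suppose that $d_n=j<j'\le L$, and let $x$ be the next query. If $d_{n+1}=j'$ and $\Gamma_{j'}$ holds, then $h(J_{j'-1})$ contains both $x^1$ and

$$t+a\sum_{i<j'}\xi_{J_i}\Lambda_{J_i}(t).$$

These two numbers therefore differ by at most $4\cdot2^{-j'}$. The variable $\xi_{J_j}$ has not been revealed. Given the history and all the other variables, the displayed expression is uniform on an interval of length $2a\nu_j2^{-j}$. Hence

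$$\mathbb P\big(d_{n+1}=j',\ \Gamma_{j'}\mid\text{history}\big)\le\frac{4\cdot2^{j-j'}}{a\nu_j}\quad\text{on }\{d_n=j\}.\tag{28}$$

The event in (28) is determined by the history after $n+1$ queries.

If $d_k=L$, then for some $i\le k$ the sequence $d_n$ increases at exactly $i$ of the first $k$ queries, through levels $0=j_0<\dots<j_i=L$. Multiply the bounds (28) and sum over the times and the levels. With $R=(4/a)\sum_{j<L}\nu_j^{-1}$ we get

$$\mathbb P(d_k=L,\ \Gamma_L)\le2^{-L}\sum_{i=1}^k\binom ki\frac{R^i}{i!}.\tag{29}$$

*Step 3: typical right-hand sides.* When $t$ is uniform on $[0,1]$, each $\nu_j$ is uniform on $[0,1/2]$. The mean of $\nu_j^{-1}\mathbf 1_{\{\nu_j\ge L^{-2}\}}$ is at most $4\log L$. Thus, outside a set of $t$ of measure at most $2/L+4/\log L$,

$$\min_{j<L}\nu_j\ge L^{-2},\qquad\sum_{j<L}\nu_j^{-1}\le L\log^2L.$$

Fix such a $t$. The distance from $h(t)$ to the endpoints of $h(J_{L-1})$ is at least $2^{-L}L^{-2}\ge\varepsilon$. So $N_\varepsilon(f,y)\le k$ implies $d_k=L$. Moreover, $R\le R_0:=16\theta^{-1}L^{3/2}\log^3L$.

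Take $k=\lfloor(2-\gamma)L/\log_2L\rfloor$. Then $k\le R_0$, and the right side of (29) is at most

$$2^{-L}\,2^k\frac{R_0^k}{k!}\le2^{-L}\Big(\frac{2eR_0}k\Big)^k=2^{-L}L^{(1/2+o(1))k}=2^{-(\gamma/2-o(1))L}.$$

Together with (27), this shows that $N_\varepsilon(f,y)>k$ with probability tending to $1$ over $f$ and $y$, uniformly in the method. Since $k\sim(2-\gamma)T(\varepsilon)$ and $\gamma$ is arbitrary, (i) follows. □

Theorem 5.1 also shows that the exponent $2$ in the definition of $S$ is sharp. A bound as in Theorem 2.1(i), uniform over $\mathcal G_\theta$ and with an exponent $p<2$, would give the cost $(p+o(1))T(\varepsilon)$, contradicting part (i).

Keeping quasi-Newton matrices in a spectral ball is not a new idea; see [10] for its use in smooth convex minimization. Here it serves to make Theorem 3.1 valid for every $y$. The constants $1/25$ and $10^{-3}$ have not been optimized, and we do not know whether the upper bounds extend to a suitably safeguarded Broyden method in the whole range $M\delta<1$. The proof also gives a constant $C$ that grows rapidly with $m$, so the optimality is an asymptotic statement for a fixed number of equations.
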